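# STABILITY OF NONLINEAR FILTERS WITH MIXING KERNELS USING A WEAK HILBERT METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Gland and Oudjane showed that, when the unnormalized filtering kernels of a hidden Markov model are mixing, the error of a nonanticipating approximate filter is controlled by its local errors, even if these are small only in a weak sense. We give a short self-contained proof of their theorem, under the same assumptions and with smaller constants. The Hilbert metric is written as a supremum over pairs of test functions, and for random measures this supremum is taken outside the expectation. The theorem then reduces to Lipschitz bounds for three functions of one real variable.

*Key words and phrases.* Nonlinear filter, particle filter, stability, mixing, Hilbert metric, random measure.

## 1. Introduction

An approximate filter makes a new error at each time step, and it is useful over long periods only if these errors do not accumulate. Atar and Zeitouni [2] used the Hilbert projective metric to show that the optimal filter forgets its initial condition under mixing assumptions. Le Gland and Oudjane [11] extended this method to errors made at every step. Their central result ([11], Theorem 4.8) assumes that the unnormalized filtering kernels are mixing and that the approximation does not anticipate future observations. It bounds the global error by the local errors, both measured in the weak distance $\sup_{\|\phi\|\le1}\mathbb E|\langle\mu-\mu',\phi\rangle|$, and this is what makes it applicable to particle filters. For recent results beyond the mixing case, see Del Moral and Gerber [7].

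The difficulty is that an empirical measure is typically at infinite Hilbert distance from the distribution it approximates. Two ways around this are known.

In [11], each local error changes distance three times. A first kernel converts it into a total variation error, by means of densities and an estimate for the normalization. A second kernel converts it into a Hilbert error. Birkhoff's theorem then contracts it, and an inequality from [2] brings it back to total variation.

The semigroup method of Del Moral and Guionnet [8] and Del Moral and Miclo [9] has become the textbook proof (see [6], Chapters 4 and 7, and [4], Chapters 4 and 9), and it is the simplest earlier argument we know. For each time horizon, one constructs backward functions and the transition kernels of the signal conditioned on future observations. One minorizes these kernels, applies Dobrushin's contraction estimate, bounds the backward functions from both sides, and estimates a ratio with a random denominator. A further comparison is needed to obtain the Birkhoff coefficients appearing in [11].

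In this article we modify the metric instead. The Hilbert metric is a supremum, over pairs of positive test functions, of a logarithmic cross-ratio. *For random measures, we take this supremum outside the expectation.* The resulting distance controls the weak distance, is controlled by it after one mixing step, and is still contracted at Birkhoff's rate. These three facts are Lipschitz bounds for

$$
\tanh t,\qquad \log t\quad(t\ge1),\qquad \log\frac{be^t+a}{e^t+1},
$$

and the theorem follows from them by the triangle inequality. The proof uses no densities, conditioned chains or estimates of normalizing constants, and it quotes no contraction theorem.

For nonrandom measures the ingredients are known. The description of the Hilbert metric by test functions appears in Rugh [12] and in Cohen and Fausti ([5], Proposition 3.3). The comparisons with total variation are in [2], [5] and [11]. Reducing contraction to the slope of a linear fractional map is Birkhoff's idea [3]; see also Eveson and Nussbaum [10]. Local errors are summed as in [8, 11]. Our contribution is the distance for random measures, which we have not found in earlier work, together with the observation that Birkhoff's reduction passes through the expectation when it is performed on the test functions.

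Section 2 fixes the model, and Section 3 introduces the distance and proves its three properties. Section 4 deduces the stability theorem, in the weak sense and in total variation. Section 5 applies it to the interacting particle filter with bounded likelihood functions.

## 2. Optimal filter and mixing kernels

Let $\{X_n,n\ge0\}$ be a Markov chain on a complete separable metric space $E$, with initial distribution $\mu_0$ and transition kernels $Q_n$. Given this chain, the observations $\{Y_n,n\ge1\}$ are independent, and $Y_n$ has density $p_n(X_n,\cdot)$ w.r.t. a reference measure. We write $\Psi_n(x)=p_n(x,Y_n)$ and $Y_{1:n}=(Y_1,\dots,Y_n)$, and we use the following notation.

- $\mathcal P(E)$ is the set of probability distributions on $E$, and $\mathcal M(E)$ is the set of nonzero finite nonnegative measures.
- For functions, $\|\cdot\|$ is the supremum norm. For signed measures, it is the total variation norm $\|\mu\|=\sup_{\|\phi\|\le1}|\langle\mu,\phi\rangle|$. All test functions are measurable.
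- A nonnegative kernel $K$ acts on measures by $K\mu=\int\mu(dx)K(x,\cdot)$ and on functions by $K^*f(x)=\int K(x,dx')f(x')$, so that $\langle K\mu,f\rangle=\langle\mu,K^*f\rangle$. We set $\bar K(\mu)=K\mu/(K\mu)(E)$.

The optimal filter $\mu_n$ is the conditional distribution of $X_n$ given $Y_{1:n}$. By the Bayes formula,

$$
\mu_n=\bar R_n(\mu_{n-1}),\qquad\text{where } R_n(x,dx')=Q_n(x,dx')\Psi_n(x').
$$

We write $R_{n:m}=R_n\cdots R_m$, and $R_{n:n+1}$ is the identity.

**DEFINITION 2.1.** A kernel $K$ is *mixing*, with constant $0<\varepsilon\le1$, if for some $\lambda\in\mathcal M(E)$

$$
\varepsilon\lambda\le K(x,\cdot)\le\varepsilon^{-1}\lambda\qquad\text{for all }x\in E. \tag{1}
$$

When $R_n$ is mixing, its constant $\varepsilon_n$ and its measure $\lambda_n$ may depend on $Y_n$. Requiring $\lambda_n\ne0$ is no restriction: $(R_n\mu_{n-1})(E)$ is the conditional density of $Y_n$ given $Y_{1:n-1}$, evaluated at $Y_n$, and is therefore a.s. positive. Applying a second mixing kernel to (1) shows that a product of mixing kernels is mixing.

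## 3. Weak Hilbert metric on the set of random measures

Let $\mathcal C$ be the set of functions $f$ on $E$ with $0<\inf f\le\sup f<\infty$. For $f,g\in\mathcal C$ and $\mu\in\mathcal M(E)$, put

$$
\ell_{f,g}(\mu):=\log\langle\mu,f\rangle-\log\langle\mu,g\rangle .
$$

The Hilbert metric is

$$
h(\mu,\mu'):=\sup_{f,g\in\mathcal C}|\ell_{f,g}(\mu)-\ell_{f,g}(\mu')| .
$$

This agrees with the usual definition $\log(\beta/\alpha)$, where $\alpha,\beta\in[0,\infty]$ are the best constants in $\alpha\mu'\le\mu\le\beta\mu'$. Indeed, since indicators are uniform limits of elements of $\mathcal C$, these constants are the infimum and supremum of $\langle\mu,f\rangle/\langle\mu',f\rangle$ over $\mathcal C$.

**DEFINITION 3.1.** For random elements $\mu,\mu'$ of $\mathcal M(E)$, the *weak distance* and the *weak Hilbert metric* are

$$
w(\mu,\mu'):=\sup_{\|\phi\|\le1}\mathbb E|\langle\mu-\mu',\phi\rangle|,
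\qquad
d(\mu,\mu'):=\sup_{f,g\in\mathcal C}\mathbb E|\ell_{f,g}(\mu)-\ell_{f,g}(\mu')|,
$$

where the test functions are nonrandom.

Both satisfy the triangle inequality. Moreover, $d$ is unchanged when either measure is multiplied by a positive random scalar. For nonrandom measures, $w$ is the total variation distance and $d=h$.

If $K$ is mixing, then by (1) $K^*$ maps $\mathcal C$ into itself, and

$$
\sup K^*f\le\varepsilon^{-2}\inf K^*f\qquad\text{for all }f\in\mathcal C. \tag{2}
$$

Hence $H(K):=\sup_{x,x'}h(K(x,\cdot),K(x',\cdot))\le\log\varepsilon^{-4}$, and the *Birkhoff coefficient* satisfies

$$
\tau(K):=\tanh\frac{H(K)}4\le\frac{1-\varepsilon^2}{1+\varepsilon^2}. \tag{3}
$$

**LEMMA 3.2.** *For random elements $\mu,\mu'$ of $\mathcal P(E)$,*

$$
w(\mu,\mu')\le\tfrac12\,d(\mu,\mu'). \tag{4}
$$

*If $K$ is a nonrandom mixing kernel with constant $\varepsilon$, then*

$$
d(K\mu,K\mu')\le\varepsilon^{-2}\,w(\mu,\mu'), \tag{5}
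$$

*and, for random elements $\mu,\mu'$ of $\mathcal M(E)$ with $d(\mu,\mu')<\infty$,*

$$
d(K\mu,K\mu')\le\tau(K)\,d(\mu,\mu'). \tag{6}
$$

**PROOF.** For (4), it suffices by homogeneity to consider $\|\phi\|<1$. Then $1\pm\phi\in\mathcal C$ and

$$
\langle\mu,\phi\rangle=\tanh\big(\tfrac12\,\ell_{1+\phi,1-\phi}(\mu)\big).
$$

Since $\tanh$ is 1-Lipschitz, (4) follows.

For (5), let $f,g\in\mathcal C$. Multiplying $f$ or $g$ by a positive constant does not change the increments of $\ell_{f,g}$, so by (2) we may assume that $K^*f$ and $K^*g$ take values in $[1,\varepsilon^{-2}]$. The logarithm is 1-Lipschitz on this interval and $\mu-\mu'$ vanishes on constants, so

$$
\mathbb E\big|\log\langle\mu,K^*f\rangle-\log\langle\mu',K^*f\rangle\big|
\le\mathbb E\big|\langle\mu-\mu',K^*f-\tfrac12\varepsilon^{-2}\rangle\big|
\le\tfrac12\varepsilon^{-2}\,w(\mu,\mu').
$$

Adding the same bound for $g$ gives (5).

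For (6), let $f,g\in\mathcal C$ and $r=K^*f/K^*g$. Since $\log r(x)=\ell_{f,g}(K(x,\cdot))$, we have $\log(\sup r/\inf r)\le H(K)$. Choose $0<a<\inf r$ and $b>\sup r$. The nonrandom functions

$$
u=(r-a)K^*g,\qquad v=(b-r)K^*g
$$

belong to $\mathcal C$, and they satisfy $bu+av=(b-a)K^*f$ and $u+v=(b-a)K^*g$. Therefore, for every $\mu\in\mathcal M(E)$,

$$
\ell_{f,g}(K\mu)=G\big(\ell_{u,v}(\mu)\big),\qquad\text{where } G(t)=\log\frac{be^t+a}{e^t+1}.
$$

As $be^t+ae^{-t}\ge2\sqrt{ab}$,

$$
0<G'(t)=\frac{b-a}{a+b+be^t+ae^{-t}}\le\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}=\tanh\Big(\frac14\log\frac ba\Big). \tag{7}
$$

Thus

$$
\mathbb E|\ell_{f,g}(K\mu)-\ell_{f,g}(K\mu')|\le\tanh\Big(\frac14\log\frac ba\Big)\,d(\mu,\mu').
$$

Letting $a\uparrow\inf r$ and $b\downarrow\sup r$ gives (6). □

**REMARK 3.3.** In [11], the Birkhoff coefficient is defined as the least Lipschitz constant $L$ of $K$ for $h$. The equality $L=\tau(K)$ is classical [3], and for mixing $K$ it follows from the computation above. Indeed, (6) for nonrandom measures gives $L\le\tau(K)$. Conversely, take $f,g\in\mathcal C$ and $x,x'\in E$ with $a:=r(x')<b:=r(x)$, and put

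$$
\nu_t=\frac{e^t\delta_x}{K^*g(x)}+\frac{\delta_{x'}}{K^*g(x')}.
$$

Then $h(\nu_s,\nu_t)=|s-t|$ and $\ell_{f,g}(K\nu_t)=G(t)$, so $G$ is $L$-Lipschitz. The upper bound in (7) is attained when $e^{2t}=a/b$, hence $\tanh(\frac14\log\frac ba)\le L$. Taking the supremum over $f,g,x,x'$ gives $\tau(K)\le L$.

In particular, $\tau$ is submultiplicative. We write $\tau_{n:m}=\tau(R_{n:m})$ and $\tau_{n:n+1}=1$. These are exactly the coefficients of [11].

## 4. Stability of nonlinear filters w.r.t. local errors

An *approximate filter* is any random sequence $\{\mu'_n,n\ge0\}$ in $\mathcal P(E)$ which starts at $\mu'_0=\mu_0$ and does not anticipate the observations, in the sense that

$$
\mathbb E[F(\mu'_k)\mid Y_{1:n}]=\mathbb E[F(\mu'_k)\mid Y_{1:k}] \tag{8}
$$

for all $n\ge k\ge1$ and all bounded measurable $F$. This is condition (16) of [11]. Let $\tilde\mu_k=\bar R_k(\mu'_{k-1})$ be the result of one exact step from $\mu'_{k-1}$. The local errors are

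$$
\delta_k^{\rm W}:=\sup_{\|\phi\|\le1}\mathbb E\big[|\langle\mu'_k-\tilde\mu_k,\phi\rangle|\,\big|\,Y_{1:k}\big],
\qquad
\delta_k^{\rm TV}:=\mathbb E\big[\|\mu'_k-\tilde\mu_k\|\,\big|\,Y_{1:k}\big].
$$

Conditional expectations are computed from regular conditional distributions. Suprema over test functions are measurable, since they can be restricted to rational-valued simple functions on a countable algebra generating the Borel sets.

**THEOREM 4.1.** *Let $\{\mu'_n\}$ be an approximate filter, and assume that each $R_k$ is mixing, with constant $\varepsilon_k$. Then a.s., for all $n\ge1$,*

$$
\sup_{\|\phi\|\le1}\mathbb E\big[|\langle\mu_n-\mu'_n,\phi\rangle|\,\big|\,Y_{1:n}\big]
\le\delta_n^{\rm W}+\frac12\sum_{k=1}^{n-1}\tau_{n:k+2}\frac{\delta_k^{\rm W}}{\varepsilon_{k+1}^2}, \tag{9}
$$

*and*

$$
\mathbb E\big[\|\mu_n-\mu'_n\|\,\big|\,Y_{1:n}\big]
\le\delta_n^{\rm TV}+\frac12\sum_{k=1}^{n-1}\tau_{n:k+2}\frac{\delta_k^{\rm TV}}{\varepsilon_{k+1}^2}. \tag{10}
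$$

**COROLLARY 4.2.** *If in addition $\varepsilon_k\ge\varepsilon>0$ and $\delta_k^{\rm W}\le\delta$ for all $k$, then for all $n$*

$$
\sup_{\|\phi\|\le1}\mathbb E\big[|\langle\mu_n-\mu'_n,\phi\rangle|\,\big|\,Y_{1:n}\big]\le\Big(1+\frac1{2\varepsilon^4}\Big)\delta .
$$

*If moreover $\delta_k^{\rm TV}\le\delta$ for all $k$, the same bound holds for the left-hand side of (10).*

To see this, put $\theta=(1-\varepsilon^2)/(1+\varepsilon^2)$. By (3) and submultiplicativity,

$$
\tau_{n:k+2}\le\theta^{\,n-k-1},\qquad\text{and}\qquad\sum_{j\ge0}\theta^j\le\varepsilon^{-2}. \tag{11}
$$

**PROOF OF THEOREM 4.1.** Fix $n$, and fix the observation sequence outside a null set, so that the kernels $R_k$ and the measure $\mu_n$ are nonrandom. Let $\mathbb P_k$ be the conditional distribution of $(\mu'_{k-1},\mu'_k)$ given $Y_{1:k}$. Define

$$
e_k:=d(R_{n:k+1}\mu'_k,\mu_n),\qquad0\le k\le n-1,
$$

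so that $e_0=0$. For $k\ge1$, the number $e_k$ depends only on the law of $\mu'_k$, which by (8) is the same under $\mathbb P_k$ and $\mathbb P_{k+1}$. Since $d$ ignores normalization, under $\mathbb P_k$ we have

$$
w(\mu'_k,\tilde\mu_k)=\delta_k^{\rm W}
\quad\text{and}\quad
d(R_{n:k+1}\tilde\mu_k,\mu_n)=e_{k-1},\qquad 1\le k\le n.
$$

For $1\le k\le n-1$, the triangle inequality, (6) and (5), applied under $\mathbb P_k$, give

$$
\begin{aligned}
e_k&\le e_{k-1}+d(R_{n:k+1}\mu'_k,R_{n:k+1}\tilde\mu_k)\\
&\le e_{k-1}+\tau_{n:k+2}\,d(R_{k+1}\mu'_k,R_{k+1}\tilde\mu_k)\\
&\le e_{k-1}+\tau_{n:k+2}\,\varepsilon_{k+1}^{-2}\,\delta_k^{\rm W}.
\end{aligned}
$$

Under $\mathbb P_n$, the triangle inequality and (4) give

$$
w(\mu'_n,\mu_n)\le\delta_n^{\rm W}+\tfrac12\,d(\tilde\mu_n,\mu_n)=\delta_n^{\rm W}+\tfrac12\,e_{n-1},
$$

which proves (9).

Applying Lemma 3.2 to each realization and then averaging shows that it also holds with $\mathbb E\|\mu-\mu'\|$ and $\mathbb E\,h(\mu,\mu')$ in place of $w$ and $d$. With this substitution, the same lines prove (10). □

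**REMARK 4.3.** Under the same assumptions, Theorem 4.8 of [11] bounds the left-hand side of (9) by

$$
\delta_n^{\rm W}+2\frac{\delta_{n-1}^{\rm W}}{\varepsilon_n^2}+\frac4{\log3}\sum_{k=1}^{n-2}\tau_{n:k+3}\frac{\delta_k^{\rm W}}{\varepsilon_{k+2}^2\varepsilon_{k+1}^2}.
$$

This follows from (9) term by term, since $\tau_{n:k+2}\le\tau_{n:k+3}$ and $\varepsilon_{k+2}\le1$. Theorem 4.6 of [11] is (10) with $2/\log3$ in place of $1/2$. Corollary 4.2 implies Corollaries 4.7 and 4.9 of [11], where the constant in the weak sense is of order $\varepsilon^{-6}$.

**REMARK 4.4.** Stability w.r.t. the initial condition is the nonrandom case of Lemma 3.2. If $R_m,\dots,R_n$ are mixing and $\mu,\mu'\in\mathcal P(E)$, then (4), (6) and (5) give

$$
\|\bar R_{n:m}(\mu)-\bar R_{n:m}(\mu')\|\le\frac{\tau_{n:m+1}}{2\varepsilon_m^2}\,\|\mu-\mu'\| .
$$

**REMARK 4.5.** The proofs use only that the $L^1$ norm is a monotone norm. Theorem 4.1 therefore remains valid, with the same constants, when the local and global errors are all measured in conditional $L^p$ norm, $1\le p<\infty$.

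## 5. Application to interacting particle filters

The interacting particle filter starts at $\mu_0^N=\mu_0$. At time $k$, one draws $N$ conditionally independent points from $Q_k\mu_{k-1}^N$, forms their empirical distribution $S_k$, and sets

$$
\mu_k^N=\frac{\Psi_kS_k}{\langle S_k,\Psi_k\rangle}.
$$

If the denominator vanishes, $\mu_k^N$ is set to an arbitrary fixed distribution. The draws use auxiliary randomness independent of the observations, so (8) holds.

If $\Psi_k$ is bounded and $R_k$ is mixing, define, as in [11],

$$
\rho_k:=\frac{\|\Psi_k\|}{\inf_{\mu\in\mathcal P(E)}\langle Q_k\mu,\Psi_k\rangle}.
$$

The denominator is at least $\varepsilon_k\lambda_k(E)>0$, so $1\le\rho_k<\infty$.

**THEOREM 5.1.** *Assume that each $\Psi_k$ is bounded and each $R_k$ is mixing. Then (9) holds for $\mu'_n=\mu_n^N$, with*

$$
\delta_k^{\rm W}\le2\sqrt{\rho_k/N}.
$$

**COROLLARY 5.2.** *If in addition $\varepsilon_k\ge\varepsilon>0$ and $\mathbb E[\rho_k]\le\rho<\infty$ for all $k$, with $\varepsilon$ nonrandom, then*

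$$
\sup_{n\ge1}\,\sup_{\|\phi\|\le1}\mathbb E|\langle\mu_n-\mu_n^N,\phi\rangle|\le\Big(2+\frac1{\varepsilon^4}\Big)\sqrt{\frac\rho N}.
$$

This follows by inserting (11) in (9), taking expectations, and using $\mathbb E\sqrt{\rho_k}\le\sqrt\rho$.

**PROOF OF THEOREM 5.1.** By Theorem 4.1, only the local error remains to be estimated. This is the standard importance sampling computation (see, e.g., [1]).

Condition on $Y_{1:k}$ and $\mu_{k-1}^N$, and put $\pi=Q_k\mu_{k-1}^N$ and $W=\Psi_k/\langle\pi,\Psi_k\rangle$. Then

$$
\tilde\mu_k=W\pi,\qquad\langle\pi,W\rangle=1,\qquad\langle\pi,W^2\rangle\le\|W\|\le\rho_k .
$$

The identity $\langle S_k,W\phi\rangle=\langle S_k,W\rangle\langle\mu_k^N,\phi\rangle$ holds even if $\langle S_k,W\rangle=0$. Hence

$$
\langle\mu_k^N-\tilde\mu_k,\phi\rangle=\langle S_k-\pi,W\phi\rangle-\langle\mu_k^N,\phi\rangle\,\langle S_k-\pi,W\rangle .
$$

If $\|\phi\|\le1$, then $|\langle\mu_k^N,\phi\rangle|\le1$, and both $\langle S_k-\pi,W\phi\rangle$ and $\langle S_k-\pi,W\rangle$ are centered with variance at most $\rho_k/N$. The conditional mean of $|\langle\mu_k^N-\tilde\mu_k,\phi\rangle|$ is thus at most $2\sqrt{\rho_k/N}$. Averaging over $\mu_{k-1}^N$ gives the claim. □

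**REMARK 5.3.** Since $\rho_k\ge1$, these statements imply Theorem 5.8 and Corollary 5.12 of [11]. The results of [11] on sequential and regularized particle filters are obtained by inserting other local estimates into its Theorems 4.6 and 4.8. We do not revisit those estimates, which can be inserted unchanged into (9) and (10).
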